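# Uniformly Stable Algorithms Generalize under $\varphi'$-Mixing Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for mixing data usually assume that the whole future nearly decouples from the whole past. The bound of Fu et al. (2023) also contains a coefficient $\varphi'$, which asks only that *one* observation be nearly independent of the distant past and future. We ask what this coefficient gives by itself. For Markov chains, we show that $\varphi'$-mixing is equivalent to $\psi$-mixing. For general stationary sequences it does not even imply ergodicity, and McDiarmid's inequality can fail. Nevertheless, it suffices for generalization. For every lag $b$, a $\beta$-uniformly stable algorithm with loss in $[0,1]$ has generalization gap
$$O\Big(b\beta\log(1/\delta)+\varphi'(b)+\sqrt{b\log(1/\delta)/n}\Big)$$
with probability $1-\delta$. Given only a bound on $\varphi'(b)$, all three terms are optimal. The proof rests on a product inequality that uses no concentration of measure.

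## 1 Introduction

An algorithm is $\beta$-uniformly stable if replacing one training example changes its loss at every test point by at most $\beta$ (Bousquet & Elisseeff, 2002). For $n$ independent examples and a loss in $[0,1]$, the consequences are now known exactly. The worst-case generalization gap at confidence $1-\delta$ has order $\min\{1,\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n}\}$ (Nguyen-Cung & Nguyen, 2026a;b; Dewasurendra, 2026).

For stationary $\psi$-mixing sequences, Fu et al. (2023) state the bound
$$O\Big(\varphi'(b)+\Delta_n\sqrt{\log(1/\delta)/n}+\beta\big(b+\Delta_n^2\log^2 n\,\log(1/\delta)\big)\Big),\qquad \Delta_n=1+2\sum_{k=1}^n\varphi(k). \tag{1.1}$$
Two kinds of dependence enter here. The classical coefficient $\varphi$ supplies McDiarmid's inequality. The coefficient $\varphi'(b)$ measures how much the observations at distance at least $b$ from a given time, on both sides, change the law of the single observation at that time.

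Fu et al. regard $\varphi'$ as an upper bound on $\varphi$, and guess that it is closer to $\varphi$ than to $\psi$. We will see that $\varphi'(2)=0$ is compatible with $\varphi(k)=1$ for all $k$. In that case (1.1) is vacuous, and functions with bounded differences need not concentrate. This raises the following question: *does $\varphi'$-mixing alone make stable algorithms generalize with exponential tails?*

The answer is yes. We prove three results.

1. For Markov chains, $\varphi'$-mixing is equivalent to $\psi$-mixing, with explicit inequalities. For general sequences, $\varphi'$-mixing and $\varphi$-mixing are incomparable.

2. We prove an inequality for products of probability densities that depend stably on the sample at which they are evaluated. It needs only near-independence of one observation at a time.

3. We deduce a generalization bound in which $\varphi'$ is the only dependence coefficient and no factor $\log n$ appears. It is optimal on every class of the form $\{\varphi'(b)\le\epsilon\}$.

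Section 2 reviews earlier work. Section 3 studies $\varphi'$ and states the product inequality. Section 4 gives the generalization bounds, Section 5 applies them, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Algorithmic stability.** The exponential bound of Bousquet & Elisseeff (2002) contains a term $\sqrt n\beta$. Feldman & Vondrák (2018) replaced it by $\sqrt\beta$. Feldman & Vondrák (2019) and Bousquet et al. (2020) obtained $\beta$ up to logarithms by applying McDiarmid's inequality at many scales. Nguyen-Cung & Nguyen (2026a) removed the last logarithm. Matching lower bounds for bounded losses are due to Dewasurendra (2026) and Nguyen-Cung & Nguyen (2026b). All these results assume joint independence.

**Learning with dependent data.** Mohri & Rostamizadeh (2010) proved stability bounds for $\varphi$-mixing and absolutely regular sequences, and Zhang et al. (2019) treated dependency graphs. Both retain a term of order $\sqrt n\beta$ or larger. The closest work is Fu et al. (2023), which combines the scheme of Bousquet et al. with the concentration inequality of Kontorovich & Ramanan (2008). These analyses decouple large sets of observations from one another, which our assumption does not allow.

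**Single-site dependence conditions.** The condition $\varphi'(b)=0$ is the weakest form of local dependence in Chen & Shao (2004). For spin systems, decay of the analogous coefficient is known as weak spatial mixing. Alexander (1998) showed that exponential weak mixing implies a ratio form of mixing for a class of lattice models. Theorem 1 is an analogue of that phenomenon for chains on general state spaces. See Bradley (2005) for the classical coefficients.

## 3 A Product Inequality for $\varphi'$-Mixing Sequences

Let $\mathbf Z=(Z_t)_{t\in\mathbb Z}$ be a stationary sequence in a standard Borel space $\mathcal Z$, with marginal law $\pi$. Write $\sigma_i^j$ for the $\sigma$-algebra generated by $Z_t$, $i\le t\le j$. Suprema below are over events of positive probability.

**Definition 1** (Classical coefficients). With $A\in\sigma_{-\infty}^0$ and $B\in\sigma_k^\infty$, set
$$\varphi(k)=\sup|\Pr(B|A)-\Pr(B)|,\quad \psi(k)=\sup\Big|\frac{\Pr(A\cap B)}{\Pr(A)\Pr(B)}-1\Big|,\quad \psi^*(k)=\sup\frac{\Pr(A\cap B)}{\Pr(A)\Pr(B)}.$$
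Let $\varphi_{\rm rev}$ be the coefficient $\varphi$ of the time-reversed sequence.

**Definition 2** (Fu et al., 2023). Set $\varphi'(0)=1$ and, for $k\ge1$,
$$\varphi'(k)=\sup\big\{|\Pr(C|A\cap B)-\Pr(C)|:\ A\in\sigma_{-\infty}^{-k},\ C\in\sigma_0^0,\ B\in\sigma_k^\infty,\ \Pr(A\cap B)>0\big\}.$$
The sequence is $\varphi'$-mixing if $\varphi'(k)\to0$, and likewise for $\varphi$ and $\psi$.

By the monotone class theorem, the conditional law of $Z_0$ given $(Z_t)_{|t|\ge k}$ is almost surely within total variation distance $\varphi'(k)$ of $\pi$. The same then holds given any smaller $\sigma$-algebra.

Our first theorem, proved in Section A, locates $\varphi'$ for Markov chains.

**Theorem 1.** *Let $\mathbf Z$ be a stationary Markov chain. For every $k\ge1$,*
$$\max\{\varphi(k),\varphi_{\rm rev}(k)\}\le\varphi'(k),\qquad \Big|\varphi'(k)-\Big(1-\frac1{\psi^*(2k)}\Big)\Big|\le\varphi(k)+\varphi_{\rm rev}(k). \tag{3.1}$$
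*If $\varphi'(k)<1/3$, then $\psi(2k)\le 3\varphi'(k)/(1-3\varphi'(k))$. Hence the chain is $\varphi'$-mixing if and only if it is $\psi$-mixing. If it is $\varphi$-mixing in both directions but not $\psi$-mixing, then $\varphi'(k)=1$ for all $k$.*

Two examples show that neither of $\varphi$ and $\varphi'$ controls the other.

**Example 1** ($\varphi$-mixing but not $\varphi'$-mixing). Consider the chain on $[0,1]$ that stays put with probability $1/2$ and otherwise jumps to a fresh uniform point. It is reversible and $\varphi(k)\le2^{-k}$. Testing on short intervals gives $\psi^*(k)=\infty$. Thus $\varphi'(k)=1$ for every $k$.

**Example 2** ($\varphi'$-mixing but not ergodic). Let $(\theta_t)$ be *any* stationary sequence in $[0,1)$. Let $(U_t)$ be i.i.d. uniform on $[0,1)$ and independent of $(\theta_t)$. Put
$$Z_t=(U_t,\ U_{t+1}+\theta_t \bmod 1).$$
The variables $Z_t$, $|t|\ge2$, do not involve $U_0$ or $U_1$. Given these variables and $(\theta_t)$, the pair $Z_0$ is uniform on the square. Therefore $\varphi'(2)=0$. However, $(Z_t,Z_{t+1})$ determines $\theta_t$.

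Now take $\theta_t\equiv\theta$, with $\theta$ uniform. The sequence is not ergodic, $\varphi(k)=1$ for all $k$, and $\Delta_n=2n+1$. The statistic $(n-1)^{-1}\sum_{t=1}^{n-1}\theta_t$, as a function of $Z_1,\dots,Z_n$, has bounded differences $2/(n-1)$. Yet it is uniform on $[0,1)$ for every $n$.

So no inequality of McDiarmid type follows from $\varphi'$-mixing. The next theorem, proved in Section B, takes its place. Write $S=(Z_1,\dots,Z_n)$ and $[n]=\{1,\dots,n\}$.

**Theorem 2** (Product inequality). *Let $q:\mathcal Z^n\times\mathcal Z\to[1/2,3/2]$ be measurable and satisfy*

- $\int q(s;z)\,\pi(dz)=1$ *for all $s$;*
- $|q(s;z)-q(s';z)|\le\ell$ *for all $z$, whenever $s$ and $s'$ differ in one coordinate.*

*Let $b,k$ be positive integers with $8e\,bk\ell\le1$. Fix $i_1,\dots,i_k\in[n]$, with repetitions allowed, and put $d_a=\min\{b,\min_{c\ne a}|i_a-i_c|\}$. Then*
$$\mathbb E\prod_{a=1}^k q(S;Z_{i_a})\le2\prod_{a=1}^k\big(1+2\varphi'(d_a)\big).$$

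**Remark 1.** The obvious approach erases the neighborhoods of all $k$ points from $S$. Each factor then moves by $O(bk\ell)$, which costs $\exp(O(bk^2\ell))$ and restricts $k$ to order $(b\ell)^{-1/2}$. Theorem 2 reaches order $(b\ell)^{-1}$.

To do so, we split each factor into a part that ignores the erased coordinates and a nonnegative remainder. In each term of the expanded product, we restore every neighborhood except those of the factors that chose the remainder, and split again. This loses nothing beyond the mixing errors until all surviving factors choose the remainder. The terms in which that happens are bounded by a geometric series.

**Remark 2.** Our starting point was an argument on the Boolean cube that reads such a product as an expected number of fixed points of a random map. As we recall it, that idea comes from Nguyen-Cung & Nguyen (2026a), and we claim no credit for it. The recursive splitting is what removes the need for a product measure.

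## 4 Stability and Generalization

Let $f(\mathbf w;z)\in[0,M]$ be a loss, and let $\mathbf w_S$ be the output of a deterministic algorithm. We assume that $(S,z)\mapsto f(\mathbf w_S;z)$ is measurable. The empirical and population risks are
$$F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;Z_i),\qquad F(\mathbf w)=\int f(\mathbf w;z)\,\pi(dz).$$
Using the conditional risk of $Z_{n+b}$ given $S$ in place of $F$ changes the bounds by at most $M\varphi'(b)$.

**Definition 3** (Uniform stability). The algorithm is $\beta$-uniformly stable if $\sup_z|f(\mathbf w_s;z)-f(\mathbf w_{s'};z)|\le\beta$ whenever $s,s'\in\mathcal Z^n$ differ in one coordinate.

Define
$$\Delta'_b=1+2\sum_{j=1}^{b-1}\varphi'(j)\le2b-1.$$
We apply Theorem 2 at random indices. Passing from products over random indices to tail bounds is a known device (see Impagliazzo & Kabanets, 2010). The next two results are proved in Section C.

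**Lemma 3.** *Let the algorithm be $\beta$-uniformly stable. For positive integers $b,k$ with $22bk\beta\le M$, and for either sign,*
$$\mathbb E\Big(1\pm\frac{F(\mathbf w_S)-F_S(\mathbf w_S)}{2M}\Big)^k\le2\exp\Big(2k\varphi'(b)+\frac{4k^2\Delta'_b}n\Big).$$

**Theorem 4** (Generalization under $\varphi'$ alone). *Let $\mathbf Z$ be any stationary sequence, and let the algorithm be $\beta$-uniformly stable. For every integer $b\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|F(\mathbf w_S)-F_S(\mathbf w_S)|\le110\,b\beta\log\frac4\delta+5M\varphi'(b)+15M\sqrt{\frac{\Delta'_b\log(4/\delta)}n}.$$

**Remark 3.** Take $M=1$ and write $p=\log(4/\delta)$. We compare Theorem 4 with (1.1) in three cases.

1. If $\varphi'(b)=0$ for a fixed $b$, the gap is $O(\beta p+\sqrt{p/n})$, the optimal i.i.d. rate. This includes Example 2, where (1.1) gives nothing. The case $b=1$ recovers the logarithm-free generalization bound of Nguyen-Cung & Nguyen (2026a), up to constants.

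2. If $\varphi'(k)\le c_0\exp(-c_1k^r)$, a choice $b\asymp\log^{1/r}n$ gives $O(\beta p\log^{1/r}n+\sqrt{p/n})$. For $r>1/2$ this improves the term $\beta p\log^2n$ in (1.1), even when $\Delta_n$ is bounded.

3. If $\varphi'(k)\le c_0k^{-r}$ with $r>1$, and $0<\beta p\le1$, the choice $b=\lceil(\beta p)^{-1/(r+1)}\rceil$ gives $O((\beta p)^{r/(r+1)}+\sqrt{p/n})$. This is the exponent of $\beta$ stated by Fu et al., now with no condition on $\Delta_n$. When their stronger assumptions hold, their bound can have a better dependence on $\delta$.

Next we show that Theorem 4 extracts everything that one value of $\varphi'$ can give. Let $\mathcal E_p(b,\epsilon)$ be the supremum of the $L_p$ norm $\|F(\mathbf w_S)-F_S(\mathbf w_S)\|_p$. The supremum is over stationary sequences with $\varphi'(b)\le\epsilon$, losses in $[0,M]$ and $\beta$-uniformly stable algorithms. The proof, in Section D, transfers the known i.i.d. lower bound.

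**Theorem 5** (Optimality). *If $b$ divides $n$, $\epsilon\in[0,1/2]$ and $p\ge1$, then, up to universal constants,*
$$\mathcal E_p(b,\epsilon)\asymp\min\Big\{M,\ b\beta p+M\epsilon+M\sqrt{bp/n}\Big\}.$$

**Remark 4.** The proof of Theorem 4 uses neither the order of time nor stationarity beyond a common marginal. Suppose the observations are indexed by a finite metric space, and define $\varphi'$ by the worst site. The same proof applies, with $110b$ replaced by $55\max_i|\{j:d(i,j)<b\}|$ and $\Delta'_b$ replaced by $\max_i\sum_{j:d(i,j)<b}\varphi'(d(i,j))$. It therefore covers random fields with a common marginal under weak spatial mixing, with no Markov property.

## 5 Applications

In this section $\mathcal W$ is a closed convex subset of a separable Hilbert space. The loss is convex, $L$-Lipschitz and $[0,M]$-valued on $\mathcal W$. We write $p=\log(4/\delta)$ and
$$\varepsilon_b=5M\varphi'(b)+15M\sqrt{\Delta'_bp/n}.$$
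The proofs are in Section E.

### 5.1 Regularization Schemes

Let $\mathbf w_{S,\lambda}$ minimize $F_S(\mathbf w)+\lambda\|\mathbf w\|^2$ over $\mathcal W$, and let $\mathbf w^*$ minimize $F$ over $\mathcal W$.

**Corollary 6.** *For every $b\ge1$, with probability at least $1-2\delta$,*
$$F(\mathbf w_{S,\lambda})-F(\mathbf w^*)\le\frac{110\,bL^2p}{\lambda n}+\lambda\|\mathbf w^*\|^2+2\varepsilon_b.$$

If $\varphi'(k)\le c_0\exp(-c_1k^r)$, take $b\asymp\log^{1/r}n$ and $\lambda=\sqrt{bp/n}$. The excess risk is then $O(\sqrt{p/n}\,\log^{1/(2r)}n)$, whether or not the sequence is ergodic.

### 5.2 Stochastic Gradient Descent

Assume also that the loss is convex and $\gamma$-smooth on the whole space. Run projected SGD from a fixed starting point with step sizes at most $\eta\le2/\gamma$. Let the order of the examples be independent of $S$, with each example used at most $K$ times.

**Corollary 7.** *For the last or the averaged iterate and every $b\ge1$, with probability at least $1-\delta$,*
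$$|F(\mathbf w_S)-F_S(\mathbf w_S)|\le220\,bL^2\eta Kp+\varepsilon_b.$$

## 6 Conclusions

The coefficient $\varphi'$ is as strong as $\psi$ for Markov chains, and in general is too weak to imply ergodicity. It still gives exponential generalization bounds for stable algorithms, at the optimal i.i.d. rate when it vanishes at a fixed lag. Concentration of functions with bounded differences is therefore unnecessary for that rate.

Our optimality result concerns a single value $\varphi'(b)$. We have not determined the best bound when the whole decay profile is known. In particular, we do not know whether $\sum_k\varphi'(k)<\infty$ already gives the i.i.d. rate.

## References

- K. S. Alexander. On weak mixing in lattice models. *Probability Theory and Related Fields*, 110, 1998.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
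- R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2, 2005.
- L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. *Annals of Probability*, 32, 2004.
- P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- S. Fu, Y. Lei, Q. Cao, X. Tian and D. Tao. Sharper bounds for uniformly stable algorithms with stationary mixing processes. *ICLR*, 2023.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.
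- L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 36, 2008.
- M. Mohri and A. Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. *JMLR*, 11, 2010.
- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.
- R. Zhang, X. Liu, Y. Wang and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. *NeurIPS*, 2019.

## A Proof of Theorem 1

We use the elementary inequality
$$\prod_jx_j\ge\prod_j\min\{x_j,1\}\ge1-\sum_j(1-x_j)_+\qquad(x_j\ge0). \tag{A.1}$$
For a probability density $u$ with respect to $\pi$, write $T(u)=\int(1-u)_+\,d\pi=\int(u-1)_+\,d\pi$. This is its total variation distance from $\pi$.

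*Proof of Theorem 1.* Fix $A\in\sigma_{-\infty}^{-k}$ and $B\in\sigma_k^\infty$ of positive probability. The densities of $Z_0$ given $A$ and given $B$ are
$$u(z)=\frac{\Pr(A|Z_0=z)}{\Pr(A)},\qquad v(z)=\frac{\Pr(B|Z_0=z)}{\Pr(B)}.$$
They satisfy $T(u)\le\varphi(k)$ and $T(v)\le\varphi_{\rm rev}(k)$. For $D\in\sigma_0^\infty$, the Markov property gives
$$|\Pr(D|A)-\Pr(D)|=\Big|\int\Pr(D|Z_0=z)\,(u(z)-1)\,\pi(dz)\Big|\le T(u)\le\varphi'(k).$$
Together with its time reversal, this proves the first inequality in (3.1).

Since $A$ and $B$ are conditionally independent given $Z_0$,
$$R:=\frac{\Pr(A\cap B)}{\Pr(A)\Pr(B)}=\int uv\,d\pi\ge1-\varphi(k)-\varphi_{\rm rev}(k), \tag{A.2}$$
where we used (A.1). If $R>0$, the density of $Z_0$ given $A\cap B$ is $h=uv/R$. Applying (A.1) to $u$, $v$ and $1/R$ gives
$$T(h)\le T(u)+T(v)+(1-1/R)_+.$$
Taking suprema over $A$ and $B$ yields $\varphi'(k)\le\varphi(k)+\varphi_{\rm rev}(k)+1-1/\psi^*(2k)$.

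Conversely, on $\{uv>0\}$ we have $1/R=h\,u^{-1}v^{-1}$. By (A.1) and $(1-1/x)_+\le(x-1)_+$,
$$1/R\ge1-(1-h)_+-(u-1)_+-(v-1)_+.$$
This also holds on $\{uv=0\}$, where $h=0$. Integration gives $1/R\ge1-\varphi'(k)-\varphi(k)-\varphi_{\rm rev}(k)$, which completes (3.1).

If $\varphi'(k)<1/3$, the last inequality and (A.2) give $1-2\varphi'(k)\le R\le(1-3\varphi'(k))^{-1}$. This proves the bound on $\psi(2k)$, so $\varphi'$-mixing implies $\psi$-mixing. The converse follows from (3.1), because $\varphi,\varphi_{\rm rev}\le\psi$ and $\psi^*\le1+\psi$.

Finally, suppose $\psi^*(m)<\infty$, and take $B\in\sigma_m^\infty$ instead. Then $0\le v\le\psi^*(m)$ almost surely, so
$$|R-1|=\Big|\int(u-1)v\,d\pi\Big|\le\psi^*(m)\varphi(k).$$
Thus a $\varphi$-mixing chain that is not $\psi$-mixing has $\psi^*\equiv\infty$. If also $\varphi_{\rm rev}(k)\to0$, then (3.1) gives $\varphi'(k)\to1$. Since $\varphi'$ is nonincreasing and at most $1$, it is identically $1$. $\square$

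## B Proof of Theorem 2

Put $\kappa=2b\ell$, so that $2e\kappa k\le1/2$. Let $\omega_a=1+2\varphi'(d_a)$ and $\omega_B=\prod_{a\in B}\omega_a$. We use the convention $0^0=1$.

Fix a point $o\in\mathcal Z$. For $A\subseteq[k]$, define
$$N_A=\{j\in[n]:|j-i_a|<b\text{ for some }a\in A\},\qquad \mathcal F_A=\sigma(Z_j:j\in[n]\setminus N_A)\vee\sigma(Z_{i_c}:c\notin A).$$
Let $S^A$ be $S$ with the coordinates in $N_A$ replaced by $o$. Then $S^\emptyset=S$, and $S^A$ is $\mathcal F_A$-measurable. For $B\subseteq A$ we have $\mathcal F_A\subseteq\mathcal F_B$ and $|N_A\setminus N_B|\le2b|A\setminus B|$. Hence
$$|q(S^A;z)-q(S^B;z)|\le\kappa|A\setminus B|\qquad\text{for all }z. \tag{B.1}$$
Define the remainders
$$r_a^A=q(S;Z_{i_a})-q(S^A;Z_{i_a})+\kappa|A|\in[0,2\kappa|A|],$$
and the polynomials
$$P_B(x)=\sum_{D\subseteq B}(2\kappa|D|)^{|D|}\,(x-\kappa|D|)^{|B\setminus D|}.$$
Exchanging the sums over $C$ and $D$ and using the binomial theorem gives
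$$\sum_{C\subseteq B}\mu^{|B\setminus C|}P_C(x)=P_B(x+\mu). \tag{B.2}$$

Call a random function $U:\mathcal Z\to[0,\infty)$ *$(B,\mu)$-admissible* if

- it is jointly measurable with respect to $\mathcal F_B$ and its argument;
- its $\pi$-integral equals the constant $\mu$;
- its values lie in an interval of length $2\mu$.

The next lemma is the only place in this proof where the dependence assumption is used.

**Lemma B.1.** *If $U$ is $(B,\mu)$-admissible and $E\subseteq B$, then*
$$\mathbb E\Big[\prod_{a\in E}U(Z_{i_a})\,\Big|\,\mathcal F_B\Big]\le\omega_E\,\mu^{|E|}.$$

*Proof.* Let $a\in E$. The $\sigma$-algebra $\mathcal F_{\{a\}}$ contains $\mathcal F_B$, and is generated by observations at distance at least $d_a$ from $i_a$. Therefore
$$\mathbb E[U(Z_{i_a})\,|\,\mathcal F_{\{a\}}]\le\mu+2\mu\varphi'(d_a)=\omega_a\mu.$$
The other factors are nonnegative and $\mathcal F_{\{a\}}$-measurable. We may thus remove the factors one at a time. $\square$

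**Lemma B.2.** *Fix $B\subseteq[k]$, and suppose that*
$$\mathbb E\Big[\prod_{a\in C}r_a^B\,\Big|\,\mathcal F_C\Big]\le\omega_CP_C(\kappa|B|)\qquad\text{for all }C\subseteq B. \tag{B.3}$$
*Then every $(B,\mu)$-admissible $U$ satisfies*
$$\mathbb E\Big[\prod_{a\in B}\big(U(Z_{i_a})+r_a^B\big)\,\Big|\,\mathcal F_B\Big]\le\omega_BP_B(\kappa|B|+\mu).$$

*Proof.* Expand the product as
$$\sum_{C\subseteq B}\ \prod_{a\in B\setminus C}U(Z_{i_a})\prod_{a\in C}r_a^B.$$
In the term indexed by $C$, the first product is nonnegative and $\mathcal F_C$-measurable. Condition on $\mathcal F_C\supseteq\mathcal F_B$, apply (B.3), and then apply Lemma B.1. The conditional expectation of this term is at most $\omega_B\,\mu^{|B\setminus C|}P_C(\kappa|B|)$. Now sum using (B.2). $\square$

**Lemma B.3.** *Inequality (B.3) holds for every $B\subseteq[k]$.*

*Proof.* We use induction on $|B|$. If $C=B$, the product is at most $(2\kappa|B|)^{|B|}$. This is the term $D=B$ of $P_B(\kappa|B|)$, and the other terms are nonnegative. In particular, the claim holds for $B=\emptyset$.

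If $C\subsetneq B$, put
$$U(z)=q(S^C;z)-q(S^B;z)+\mu,\qquad\mu=\kappa|B\setminus C|.$$
By (B.1), $0\le U\le2\mu$. Both densities integrate to one and are determined by $\mathcal F_C$, so $U$ is $(C,\mu)$-admissible. Moreover,
$$r_a^B=U(Z_{i_a})+r_a^C.$$
By the induction hypothesis, Lemma B.2 applies with $C$ in place of $B$. It gives the bound $\omega_CP_C(\kappa|C|+\mu)=\omega_CP_C(\kappa|B|)$. $\square$

*Proof of Theorem 2.* Put $U(z)=q(S^{[k]};z)-\kappa k$ and $\mu=1-\kappa k$. Since $\kappa k\le1/2$, the function $U$ is nonnegative, and its values lie in an interval of length $1\le2\mu$. Thus it is $([k],\mu)$-admissible. Also $q(S;Z_{i_a})=U(Z_{i_a})+r_a^{[k]}$. Lemmas B.2 and B.3 give
$$\mathbb E\prod_{a=1}^kq(S;Z_{i_a})\le\omega_{[k]}P_{[k]}(1).$$
Finally, $\binom kj\le(ek/j)^j$ yields
$$P_{[k]}(1)\le\sum_{j=0}^k\binom kj(2\kappa j)^j\le\sum_{j\ge0}(2e\kappa k)^j\le2.\qquad\square$$

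## C Proof of Theorem 4

Write $G=F(\mathbf w_S)-F_S(\mathbf w_S)$.

*Proof of Lemma 3.* Set
$$q(s;z)=1\pm\frac{F(\mathbf w_s)-f(\mathbf w_s;z)}{2M}.$$
This function satisfies the assumptions of Theorem 2 with $\ell=\beta/M$, and $8e\,bk\ell\le1$ because $8e<22$. Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$, independently of $S$. Then
$$\mathbb E\Big(1\pm\frac G{2M}\Big)^k=\mathbb E\prod_{a=1}^kq(S;Z_{i_a})\le2\,\mathbb E\prod_{a=1}^k\big(1+2\varphi'(d_a)\big).$$

Let $\chi(d)=\varphi'(d)\mathbb I_{[d<b]}$, and put
$$\xi_a=\max_{c<a}\chi(|i_a-i_c|),\qquad\xi_a'=\max_{c>a}\chi(|i_a-i_c|),$$
with empty maxima equal to zero. Since $\varphi'(d_a)\le\varphi'(b)+\xi_a+\xi_a'$,
$$1+2\varphi'(d_a)\le e^{2\varphi'(b)}(1+2\xi_a)(1+2\xi_a').$$
The products $\prod_a(1+2\xi_a)$ and $\prod_a(1+2\xi_a')$ have the same law. By Cauchy–Schwarz and $0\le\xi_a\le1$, the expectation of their product is at most
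$$\mathbb E\prod_a(1+2\xi_a)^2\le\mathbb E\prod_a(1+8\xi_a).$$
Bounding the maximum by a sum gives $\mathbb E[\xi_a\,|\,i_1,\dots,i_{a-1}]\le(a-1)\Delta'_b/n$. The last expectation is therefore at most
$$\prod_{a=1}^k\big(1+8(a-1)\Delta'_b/n\big)\le\exp(4k^2\Delta'_b/n).\qquad\square$$

*Proof of Theorem 4.* Let $p=\log(4/\delta)>1$ and
$$k_0=\min\Big\{\frac M{22b\beta},\sqrt{\frac{np}{2\Delta'_b}}\Big\},$$
where the first entry is infinite if $\beta=0$. We claim that, with probability at least $1-\delta$,
$$|G|\le\frac{5Mp}{k_0}+5M\varphi'(b)+\frac{10Mk_0\Delta'_b}n. \tag{C.1}$$
If $k_0<1$, this follows from $|G|\le M$. Otherwise take $k=\lfloor k_0\rfloor\ge k_0/2$. By Lemma 3, Markov's inequality and a union bound over the two signs, with probability at least $1-\delta$,
$$\log\Big(1+\frac{|G|}{2M}\Big)\le\frac pk+2\varphi'(b)+\frac{4k\Delta'_b}n.$$
Since $\log(1+y)\ge4y/5$ on $[0,1/2]$, this proves (C.1). By the choice of $k_0$, the right side of (C.1) is at most
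$$110\,b\beta p+5M\varphi'(b)+10\sqrt2\,M\sqrt{\Delta'_bp/n}.\qquad\square$$

## D Proof of Theorem 5

We use the following known lower bound.

**Lemma D.1** (Nguyen-Cung & Nguyen, 2026b). *There is a universal $c>0$ with the following property. For all $m\ge1$, $M>0$, $\tilde\beta\ge0$ and $p\ge1$, some deterministic $\tilde\beta$-uniformly stable algorithm, with loss in $[0,M]$ and $m$ i.i.d. examples from a suitable distribution, has a generalization gap of $L_p$ norm at least $c\min\{M,\tilde\beta p+M\sqrt{p/m}\}$.*

*Proof of Theorem 5.* The upper bound follows by integrating the tail in Theorem 4, using $\Delta'_b\le2b$ and $|G|\le M$. For the lower bound, write $\mathcal E=\mathcal E_p(b,\epsilon)$ and $m=n/b$.

First draw a uniform sign $\theta$. Given $\theta$, let the $Z_t$ be i.i.d. Bernoulli with mean $1/2+\theta\epsilon$. Then $\varphi'(b)\le\epsilon$. For the fixed loss $Mz$, conditioning on $\theta$ and Jensen's inequality give
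$$\mathcal E\ge M\epsilon. \tag{D.1}$$

Next let $(Y_j)$ be i.i.d., let $V$ be independent and uniform on $\{0,\dots,b-1\}$, and put $Z_t=Y_{\lfloor(t-1+V)/b\rfloor}$. This sequence is stationary, and $\varphi'(b)=0$. Given $V$, some $Y_j$ has weight at least $1/(2m)$ in the empirical average. For fair Bernoulli variables and the loss $Mz$, conditioning on $V$ and this $Y_j$ gives
$$\mathcal E\ge M/(4m). \tag{D.2}$$

Finally, take the law of $Y_j$ and the algorithm from Lemma D.1, with $\tilde\beta=b\beta$. Run this algorithm on each of the $b$ subsamples $(Z_s,Z_{s+b},\dots,Z_{s+(m-1)b})$, $s\in[b]$. Output all $b$ models, and define the loss of the output as their average loss. The resulting algorithm is $\beta$-uniformly stable.

Exactly $b-V$ subsamples equal $(Y_0,\dots,Y_{m-1})$, and the others equal $(Y_1,\dots,Y_m)$. Let $G_0$ and $G_1$ be the gaps of the base algorithm on these two samples. They have the same law and are independent of $V$. The empirical risk on $S$ differs from that on any subsample by at most $M/m$. Hence
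$$\big|G-(1-V/b)G_0-(V/b)G_1\big|\le M/m.$$
For $v\le1/4$, the triangle inequality gives $\|(1-v)G_0+vG_1\|_p\ge\|G_0\|_p/2$. Since $\Pr(V/b\le1/4)\ge1/4$,
$$\mathcal E\ge\frac c8\min\Big\{M,\ b\beta p+M\sqrt{bp/n}\Big\}-\frac Mm.$$
By (D.2), $M/m\le4\mathcal E$. Combining this with (D.1) proves the lower bound. $\square$

## E Proof of Applications

*Proof of Corollary 6.* The objective is $2\lambda$-strongly convex. For minimizers $\mathbf w,\mathbf w'$ on neighboring samples, adding the two strong convexity inequalities gives $2\lambda\|\mathbf w-\mathbf w'\|^2\le2L\|\mathbf w-\mathbf w'\|/n$. Hence $\beta\le L^2/(\lambda n)$, as in Bousquet & Elisseeff (2002).

By definition of the minimizer, $F_S(\mathbf w_{S,\lambda})\le F_S(\mathbf w^*)+\lambda\|\mathbf w^*\|^2$. Now apply Theorem 4 to this algorithm and to the constant algorithm $\mathbf w^*$, which has $\beta=0$. $\square$

*Proof of Corollary 7.* Condition on the order of the examples. A projected gradient step on a shared example is nonexpansive (Hardt et al., 2016). A step on the replaced example increases the distance between two runs by at most $2L\eta$. Thus $\beta\le2L^2\eta K$ for every iterate and for their average, and Theorem 4 applies. $\square$
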